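\documentclass[12pt]{article}
\usepackage[a4paper,total={6.5in,9.5in}]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,natbib,algorithm,algorithmic}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\one}{\mathbf 1}
\newcommand{\cE}{\mathcal E}
\newcommand{\cC}{\mathcal C}
\newcommand{\cD}{\mathcal D}
\newcommand{\Ga}{\mathrm{Gamma}}
\newcommand{\tmar}{\tau_{\mathrm{mar}}}
\newcommand{\taux}{\tau_{\mathrm{aux}}}
\newcommand{\tanc}{\tau_{\mathrm{anc}}}
\newcommand{\tsl}{\tau_{\mathrm{slice}}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

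\title{\bf Mixing guarantees for parallel\\ Dirichlet and Pitman--Yor process samplers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Conditional samplers for Dirichlet process (DP) mixtures, such as the slice sampler, update the cluster allocations in parallel, whereas marginal samplers update them one by one. A slice-sampling iteration is known to be cheap on every dataset. We study the other factor in the running time, the number of iterations per effective sample.
We introduce an exact sampler for DP and Pitman--Yor mixtures that updates the allocations in parallel, uses neither truncation nor slice variables, and needs at most $nH$ likelihood evaluations to reallocate $n$ observations among $H$ clusters.
Our main result shows that, for every dataset, kernel and function of the partition, it needs at most a constant times as many iterations per effective sample as Neal's marginal sampler with atoms needs sweeps. The constant depends only on the discount parameter.
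It follows that the new sampler is optimal, up to a constant, among all samplers with conditionally independent updates of the latent variables.
The slice sampler is not. It loses a factor $O(n)$ against Neal's Algorithm~8, this order is attained, and one outlier in a Normal mixture can make it slower than the new sampler by a factor of order $n/\log n$.
\end{abstract}

\section{Introduction}

Mixtures based on the Dirichlet process \citep[DP;][]{ferguson} and on the Pitman--Yor process \citep[PY;][]{pitmanyor} are standard tools for density estimation and clustering with an unknown number of groups. Their posterior induces a distribution on the partitions of $n$ observations, which is usually explored by Markov chain Monte Carlo.

Two designs dominate. Marginal samplers remove the random measure and reassign one observation at a time \citep{neal}, so a sweep consists of $n$ dependent steps. Conditional samplers draw auxiliary variables that make the allocations independent, and then update them in one parallel step. They include truncated \citep{ishwaran}, retrospective \citep{papas} and slice samplers \citep{walker,kalli,ge}. Simulation studies tend to find that the marginal design gives less correlated output \citep{papas,canale}. Theory points the same way: collapsing helps a Gibbs sampler \citep{liu}, and for finite mixtures \citet{ascolani} prove that the marginal sampler has the smaller asymptotic variance. These results do not bound what the conditional design loses.

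\citet{fg} recently obtained a guarantee for the DP slice sampler that holds on every dataset: an iteration instantiates only $O_{\PP}(\log n)$ components beyond the occupied ones. A slice iteration and a marginal sweep therefore cost nearly the same. The running time, however, is the cost of an iteration multiplied by the number of iterations, and they examine the second factor only numerically. This raises two questions. Does a guarantee of the same generality hold for the number of slice iterations? If the slice sampler can be much slower than the marginal one, is that the unavoidable price of parallel updates?

The main obstacle to parallel updates is the creation of clusters. The slice sampler offers its unoccupied components to few observations, which motivates capping the slice variables \citep{fall}. \citet{chang} forbid new clusters in the parallel step and add split--merge moves. \citet{dubey} instantiate the weights of occupied clusters and let a single processor create clusters sequentially, so the creation rate falls as processors are added. \citet{canale} replace the unoccupied part of the random measure by a finite importance sample. They also document that slice sampling becomes infeasible for PY mixtures with a large discount. To our knowledge, none of these methods has been shown to mix as fast as a marginal sampler.

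In this work, we answer both questions. We construct an exact parallel sampler for DP and PY mixtures whose iterations cost no more, in order, than a marginal sweep. We prove that its autocorrelation times match those of the marginal sampler up to a constant that does not depend on the sample size, the data, the kernel, the base measure or the concentration parameter. Parallel updates therefore cost at most a constant factor in mixing. For the slice sampler, we show that the worst-case loss against the marginal sampler that also proposes atoms from the prior is exactly of order $n$.

\section{Preliminaries on marginal and conditional samplers}\label{sec:prelim}

\begin{definition}[PY mixture model]\label{def:model}
Let $\alpha>0$, $\sigma\in[0,1)$, and let $P_0$ be a non-atomic probability measure on a standard Borel space $\Theta$. For $i\in[n]=\{1,\dots,n\}$,
\[
Y_i\mid z_i\overset{\mathrm{ind}}{\sim}f_i(\cdot\mid z_i),\qquad z_i\mid G\overset{\mathrm{iid}}{\sim}G,\qquad G\sim\mathrm{PY}(\sigma,\alpha,P_0).
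\]
The DP is the case $\sigma=0$.
\end{definition}

The data are fixed, and we write $\ell_i(x)\propto f_i(Y_i\mid x)$. We assume only that $n\ge3$, that $P_0(\ell_i):=\int\ell_i\,dP_0>0$ for all $i$, and that $P_0(\prod_{i\in I}\ell_i)<\infty$ for all $I\subseteq[n]$. Ties in $z=(z_1,\dots,z_n)$ define a partition $\rho$ with $H$ clusters, of sizes $n_h$ and with atoms $\phi_h$. The associated urn measure is
\begin{equation}\label{eq:urn}
\beta=(\alpha+\sigma H)P_0+\sum_{h=1}^H(n_h-\sigma)\delta_{\phi_h}.
\end{equation}
Superscripts indicate deleted observations: $\beta^i,H^i$ are computed from $z_{-i}$, and $\beta^{ij},H^{ij}$ from $z_{-ij}$. Under the prior, $z$ is exchangeable and each coordinate is drawn from the urn measure of the preceding ones, divided by its deterministic total mass \citep{pitman}. We write $\mu$ for the posterior of $z$. Expectations, inner products and norms refer to $\mu$, and all gamma distributions have unit rate.

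\paragraph{Marginal samplers.}
Algorithm~2 of \citet{neal}, the Chinese restaurant sampler with atoms, uses $n+1$ moves. The move $M_i$ draws $z_i$ from its full conditional
\[
M_i(dx)=\ell_i(x)\beta^i(dx)/Z_i,\qquad Z_i=\beta^i(\ell_i),
\]
and the move $R$ redraws all atoms from their posterior given $\rho$. On $L^2(\mu)$ these moves are the orthogonal projections $\E[\,\cdot\mid z_{-i}]$ and $\E[\,\cdot\mid\rho]$. In the random scan each move occurs at unit rate, so that one unit of time is one sweep. The generator is $-L$, where
\[
L=L_0+(I-R),\qquad L_0=\sum_{i=1}^n(I-M_i).
\]
For the DP we also consider Algorithm~8 of \citet{neal} with one auxiliary atom. Its move $M_i'$ sets $\theta=z_i$ if $i$ is a singleton and draws $\theta\sim P_0$ otherwise. It then samples $z_i$ proportionally to $\ell_i\cdot(\alpha\delta_\theta+\sum_{j\ne i}\delta_{z_j})$. This move is $\mu$-reversible, and replacing $M_i$ by $M_i'$ defines $L_0'$ and $L'$.

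Both $L$ and $L'$ have bounded inverses on centred functions. Indeed, they dominate $I-R$ and $R$ has finite rank, so their spectrum in $[0,1)$ consists of finitely many eigenvalues. A null vector is a function of $\rho$ that does not change when an observation becomes a singleton, and is therefore constant.

\paragraph{Conditional samplers.}
We use the following general notion.

\begin{definition}[Conditional sampler]\label{def:cond}
Let $W$ be an auxiliary variable, defined jointly with $z\sim\mu$, such that $z_1,\dots,z_n$ are independent given $W$. One iteration of the associated conditional sampler draws the atoms given $\rho$, then $W$ given $z$, then a new $z$ given $W$, and records its partition.
\end{definition}

The transition operator $P$ on functions of $\rho$ satisfies $\ip f{Pg}=\E\big[\E[f\mid W]\,\E[g\mid W]\big]$. It is thus reversible and positive semidefinite, with
\begin{equation}\label{eq:dirform}
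\ip f{(I-P)f}=\E\Var(f\mid W).
\end{equation}
One example is the idealized sampler with $W=G$. Another is the DP slice sampler of \citet{ge}, which is Algorithm~2 of \citet{fg}. Multiplying its weights and slice variables by an independent $\Ga(\alpha+n)$ variable leaves the chain unchanged and gives $W=(\gamma,u_1,\dots,u_n)$, distributed as follows. Given $z$, the measure $\gamma=\sum_yw_y\delta_y$ is a gamma random measure with shape $\beta$. That is, the occupied atoms have independent $\Ga(n_h)$ weights, and the remaining pairs $(w,y)$ form an independent Poisson process with intensity $\alpha w^{-1}e^{-w}dw\,P_0(dy)$. Then $u_i\sim\mathrm{Uniform}(0,w_{z_i})$ independently. Given $W$, the variable $z_i$ equals the atom $y$ with probability proportional to $\ell_i(y)\one(w_y>u_i)$.

\paragraph{Autocorrelation times.}
Throughout, $g$ is a nonzero function of $\rho$ with posterior mean zero. If one iteration or sweep has kernel $K$, the integrated autocorrelation time is
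\[
\tau_K(g)=1+2\sum_{t\ge1}\ip g{K^tg}/\|g\|^2 .
\]
This is the number of iterations per effective sample of $g$. For a conditional sampler, $\tau_P(g)=2\ip g{(I-P)^{-1}g}/\|g\|^2-1\ge1$, and the spectral gap is $\mathrm{gap}(P)=2/(1+\sup_g\tau_P(g))$. For the two random-scan marginal samplers, the autocorrelation times in sweeps are
\[
\tmar(g)=2\ip g{L^{-1}g}/\|g\|^2,\qquad \taux(g)=2\ip g{(L')^{-1}g}/\|g\|^2 .
\]
The discrete-time chain that picks one of the $n+1$ moves uniformly needs $(n+1)\tmar(g)-1$ single moves per effective sample. All proofs are in Appendix~\ref{app:proofs}.

\section{Dataset-uniform bounds on autocorrelation times}\label{sec:main}

Algorithm~\ref{alg:anc} defines the \emph{anchored sampler}. A random half of the observations, the anchors, keep their values for one iteration. Only clusters that contain an anchor accept new members, so an atom on offer cannot be vacated. Each free observation either joins such a cluster or becomes a singleton with an atom adapted to its own datum. Holding some observations fixed is a familiar device in split--merge samplers \citep{jain}, and instantiating weights only for occupied clusters is also done by \citet{dubey}. Here the random anchors allow every free observation to create a cluster in the same step, without a Metropolis correction.

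\begin{algorithm}[htb]
\caption{Anchored sampler (one iteration)}\label{alg:anc}
\begin{algorithmic}[1]
\REQUIRE Partition $\rho$ with cluster sizes $n_1,\dots,n_H$
\STATE Sample $\phi_1,\dots,\phi_H$ from their posterior given $\rho$
\STATE Put each $i\in[n]$ in the anchor set $S$ independently with probability $1/2$
\STATE Call a cluster \emph{open} if it meets $S$
\STATE $F\gets\{i\notin S:\ \text{the cluster of $i$ is open or equals }\{i\}\}$ \hfill (the \emph{free} observations)
\STATE Sample $w_h\sim\Ga(n_h-\sigma)$ for each open cluster $h$
\STATE Set $w_0\gets\alpha$ if $\sigma=0$; otherwise sample $w_0\sim\sigma\,\Ga(\alpha/\sigma+H)$
\STATE $\gamma\gets w_0P_0+\sum_{h\text{ open}}w_h\delta_{\phi_h}$
\FOR{$i\in F$, independently}
\STATE Sample $z_i$ proportionally to $\ell_i(x)\gamma(dx)$: join the open cluster $h$ with weight $w_h\ell_i(\phi_h)$, or become a singleton with weight $w_0P_0(\ell_i)$
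\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{proposition}[Exactness of the anchored sampler]\label{prop:exact}
Algorithm~\ref{alg:anc} is a conditional sampler with $W=(S,F,z_{F^c},\gamma)$. In particular, it is reversible with respect to the exact posterior of $\rho$.
\end{proposition}

After the atoms are drawn, an iteration uses at most $H+1$ gamma variables and $nH$ likelihood evaluations. The integrals $P_0(\ell_i)$, which the marginal sampler also needs, are computed once. If they are unavailable but $\ell_i$ has a known bound, the last step can be performed exactly by rejection. We write $\tanc$ for the autocorrelation time of Algorithm~\ref{alg:anc} and state our main result.

\begin{theorem}[One parallel iteration matches one marginal sweep]\label{thm:main}
There is a universal constant $C$ such that, for every model in Definition~\ref{def:model}, every $n\ge3$, every dataset and every $g$,
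\[
\tanc(g)\ \le\ \frac{C}{(1-\sigma)^3}\,\big(1+\tmar(g)\big).
\]
\end{theorem}

The proof gives $C=24000$, a value that we have not tried to optimize. The term $1$ is needed because $\tanc\ge1$.

The theorem compares one parallel step with $n$ sequential moves. This cannot be done by dominating one Dirichlet form by the other, since $\|I-P\|\le1$ while $\|L\|$ can be of order $n$. We instead route all marginal moves through a single draw of $W$, in the spirit of flow comparisons \citep{dsc}. The difficulty is congestion: many observations may try to enter the same small cluster, and they all depend on its weight and on its being open. We control this by a second-order estimate for the urn (Lemmas~\ref{lem:bochner} and~\ref{lem:hardy}), inspired by the discrete Bochner method of \citet{boudou}. The estimate needs no curvature or weak-dependence assumption, and it holds for multimodal posteriors.

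The reverse inequality is a version of the classical principle that collapsing helps \citep{liu,ascolani}. It also covers the deterministic scans used in practice.

\begin{proposition}[The random scan as a benchmark]\label{prop:lower}
Let $K$ be any conditional sampler, or the sweep that applies $M_1,\dots,M_n,R$ once each in any fixed order. Then $\tmar(g)\le2\tau_K(g)$ for every $g$.
\end{proposition}

Combining the two results with $\tau_P\ge1$ gives the following.

\begin{corollary}[Optimality on every dataset]\label{cor:opt}
Let $C_\sigma=C(1-\sigma)^{-3}$. For every dataset and every $g$:
\begin{enumerate}
\item[(i)] $\frac13(1+\tmar(g))\le\tanc(g)\le C_\sigma(1+\tmar(g))$;
\item[(ii)] $\tanc(g)\le C_\sigma(1+2\tau_K(g))$ for every deterministic scan $K$ of the marginal sampler;
\item[(iii)] $\tanc(g)\le3C_\sigma\tau_P(g)$ and $\mathrm{gap}(P_{\mathrm{anc}})\ge\mathrm{gap}(P)/(3C_\sigma)$ for every conditional sampler $P$.
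\end{enumerate}
\end{corollary}

The competitor in (iii) may be tailored to the dataset and may have infinite cost per iteration, as the sampler with $W=G$ does.

We turn to the slice sampler. It takes new atoms from $P_0$, so its natural marginal counterpart is Algorithm~8, which does the same.

\begin{theorem}[Slicing costs at most a factor of order $n$]\label{thm:slice}
Let $\sigma=0$. For every dataset and every $g$,
\[
\tsl(g)\ \le\ 1+12\max(1,1/\alpha)\,n\,\taux(g).
\]
\end{theorem}

The factor $n$ cannot be improved, even if only spectral gaps are compared.

\begin{proposition}[Tightness of the linear loss]\label{prop:tight}
For every $n\ge4$ there are a DP mixture with $\alpha=1$ and a dataset of size $n$ for which $\E H\le3$ and
\[
\sup_g\tmar(g)\le\sup_g\taux(g)\le16n,\qquad\sup_g\tsl(g)\ge n^2/10 .
\]
\end{proposition}

\section{Comparison of the algorithms}

\begin{table}[htb]
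\centering
\begin{tabular}{l|c|c|c}
\toprule
&Marginal&Slice (DP)&Anchored\\
\midrule
Cost per iteration&$O(nH)$&$O_{\PP}(n(H+\log n))$&$O(nH)$\\
Iterations per effective sample&$\tmar$&$O(1+n\taux)$, tight&$\Theta(1+\tmar)$\\
Sequential allocation steps per iteration&$n$&$1$&$1$\\
Exact posterior&yes&yes&yes\\
Cost bounded given $H$&yes&no&yes\\
\bottomrule
\end{tabular}
\caption{Guarantees that hold on every dataset, for likelihoods with unit evaluation cost. The cost of a slice iteration is due to \citet{fg}.}\label{tab}
\end{table}

Table~\ref{tab} adds the number of iterations to the per-iteration comparison of \citet{fg}. Multiplying its first two rows shows that the anchored sampler spends $O(n\,\E[H]\,(1+\tmar))$ operations per effective sample. This is the order of the marginal sampler observed once per sweep, and it is reached with $n$ times fewer sequential steps, up to a constant. The statement holds for every fixed discount $\sigma<1$, including the range $\sigma\ge1/2$ in which \citet{canale} find slice sampling impractical. On the datasets of Proposition~\ref{prop:tight}, the anchored sampler needs $O(n^2)$ operations per effective sample of any function, whereas the slice sampler can need $\Omega(n^3)$.

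The slice sampler's loss has a simple source. The unoccupied atoms of $\gamma$ have total weight $w^\star\sim\Ga(\alpha)$. If observation $i$ lies in a cluster of size $N\ge2$, then
\begin{equation}\label{eq:visible}
\PP(u_i<w^\star\mid z)\le\E[w^\star]\,\E[1/w_{z_i}\mid z]=\frac{\alpha}{N-1}.
\end{equation}
However poorly the observation fits its cluster, it is rarely allowed to consider the additional components. In Algorithm~\ref{alg:anc} it has that option with probability at least $1/4$ at every iteration.

\section{An example with Normal mixtures}

The likelihood in Proposition~\ref{prop:tight} is designed to allow exact calculations. A nearly linear loss, now relative to the marginal sampler with atoms, also occurs with the kernel and base measure used in the experiments of \citet{fg}.

\begin{proposition}[One outlier]\label{prop:normal}
Let $\sigma=0$, $\alpha=1$, $P_0=\mathcal N(0,1)$ and $Y_i\mid z_i\sim\mathcal N(z_i,1)$. Let the data be $Y_1=\dots=Y_{n-1}=0$ and $Y_n=2\sqrt{\log n}$. There are constants $c_1,c_2>0$ such that, for all large $n$, some function $g$ of the partition satisfies
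\[
\tmar(g)\le c_1,\qquad\tanc(g)\le c_1,\qquad\tsl(g)\ge c_2\,n/\log n .
\]
\end{proposition}

The function $g$ is a conditionally centred indicator that the outlier lies in a small cluster. The posterior is undecided on whether the outlier belongs with the bulk. The slice sampler switches between the two explanations with probability only $O(\log n/n)$ per iteration.

\section{Conclusion}

For DP and PY mixtures, one sampler can be exact, update allocations in parallel, have bounded cost given the number of clusters, and mix like the marginal sampler on every dataset. The slice sampler has cheap iterations but can need a factor of order $n$ more of them.

These results have limits. They are comparisons at stationarity, so a posterior that is hard for the marginal sampler remains hard. They assume fixed hyperparameters, exact draws of the atoms, and a likelihood that factorizes over observations. The benchmark keeps the atoms, and we make no claim about the sampler that also integrates them out \citep[Algorithm~3]{neal}. Finally, the constant in Theorem~\ref{thm:main} is large and we report no simulations, so the theorem describes scaling and does not predict timings. Finding the best constant, and extending the construction to hierarchical processes, are natural next problems.

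\newpage
\appendix
\section{Proofs}\label{app:proofs}

\subsection{Proof of Proposition~\ref{prop:exact}}

By \eqref{eq:urn}, the posterior of the partition and its atoms is proportional to
\[
\prod_{k=0}^{H-1}(\alpha+k\sigma)\ \prod_{h=1}^H\Big[P_0(d\phi_h)\prod_{k=1}^{n_h-1}(k-\sigma)\Big]\ \prod_{i=1}^n\ell_i(z_i).
\]
Multiply this by the conditional law of $S$ and the weights. The set $S$ contributes the constant $2^{-n}$. For an open cluster, $\prod_{k=1}^{n_h-1}(k-\sigma)$ times the $\Ga(n_h-\sigma)$ density equals $w_h^{n_h-1}$ times the $\Ga(1-\sigma)$ density. Likewise, $\prod_{k<H}(\alpha+k\sigma)$ times the law of $w_0$ equals $w_0^H$ times a fixed law, namely that of $\sigma\,\Ga(\alpha/\sigma)$, or $\delta_\alpha$ if $\sigma=0$.

Now fix $W$. In a configuration compatible with $W$, each $i\in F$ shares the value of an anchor or is a singleton. Conversely, every such choice of $z_F$ yields the same $F$ and the same open atoms, because the indices outside $S\cup F$ form clusters of size at least two that contain no anchor and that no free index joins. A free index that joins the open cluster $h$ raises $n_h$ by one and contributes the factor $w_h\ell_i(\phi_h)$. A free singleton raises $H$ by one and contributes $w_0\ell_i(z_i)P_0(dz_i)$. All other factors depend only on $W$. Hence the law of $z_F$ given $W$ is proportional to $\prod_{i\in F}\ell_i(z_i)\gamma(dz_i)$, which is the law sampled by the algorithm. \qed

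\subsection{Proof of Theorem~\ref{thm:main}}

We need four lemmas. The first reduces the comparison to the construction of one random variable.

\begin{lemma}\label{lem:flow}
Consider a conditional sampler $P$ with auxiliary variable $W$, and let $1\le a\le b$. Suppose that for every $v\in L^2(\mu)$ there is $X=X(z,W)$ with
\[
\E[X\mid W]=0,\qquad\E[X\mid z]=L_0v,\qquad\E X^2\le a\|L_0v\|^2+b\ip v{L_0v}.
\]
Then $\tau_P(g)\le2a-1+b\,\tmar(g)$ for all $g$. The same holds with $L_0'$ and $\taux$ in place of $L_0$ and $\tmar$.
\end{lemma}

\begin{proof}
Take $v=L^{-1}g$. For any function $f$ of $\rho$ we have $(I-R)f=0$, so by \eqref{eq:dirform}
\[
\ip gf=\ip{L_0v}f=\E\big[X(f-\E[f\mid W])\big]\le(\E X^2)^{1/2}\ip f{(I-P)f}^{1/2}.
\]
The choice $f=g$ shows that $I-P$ is invertible on centred functions of $\rho$. The choice $f=(I-P)^{-1}g$ then gives $\ip g{(I-P)^{-1}g}\le\E X^2$. The decomposition $L_0v=g-(I-R)v$ is orthogonal, and therefore
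\[
\E X^2\le a\|g\|^2+b\big(\|(I-R)v\|^2+\ip v{L_0v}\big)=a\|g\|^2+b\ip g{L^{-1}g}.\qedhere
\]
\end{proof}

For the rest of this subsection fix $v\in L^2(\mu)$ and put $s=1/(1-\sigma)$. Sums over $i\ne j$ run over ordered pairs. Let $z^{i,x}$ be $z$ with $z_i$ replaced by $x$, and define
\[
\Delta_i=v-M_iv,\qquad\cE=\ip v{L_0v}=\sum_i\|\Delta_i\|^2,\qquad\nabla_i^x=v(z^{i,x})-v(z).
\]
For a measure $\kappa\ll\beta^i$, let
\[
\Gamma_i[\kappa]=\frac1{Z_i}\int(\nabla_i^x)^2\,\ell_i(x)\kappa(dx),\qquad\Gamma_i=\Gamma_i[\beta^i],\qquad\text{so that}\quad\sum_i\E\Gamma_i=2\cE .
\]
For $i\ne j$, put $Z_i^j=\beta^{ij}(\ell_i)$ and $M_i^j(dx)=\ell_i(x)\beta^{ij}(dx)/Z_i^j$. This is the update of $z_i$ that ignores observation $j$. We say that $j$ is \emph{alone} in a subvector of $z$ if no other coordinate of it equals $z_j$. By \eqref{eq:urn},
\[
\kappa_{ij}:=\beta^i-\beta^{ij}=\begin{cases}(1-\sigma)\delta_{z_j}+\sigma P_0&\text{if $j$ is alone in $z_{-i}$},\\ \delta_{z_j}&\text{otherwise.}\end{cases}
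\]
In particular $Z_i^j\le Z_i$. With $h$ ranging over the clusters of $z_{-ij}$, whose sizes are $n_h^{ij}$, define
\begin{gather*}
\omega_{ij}=\frac{d\beta^{ij}}{d\beta^i}(z_i)\in[0,1],\qquad
\Sigma^{ij}=\sum_h(n_h^{ij}-\sigma)\,\delta_{\phi_h}\otimes\delta_{\phi_h}+\sigma(\alpha+\sigma H^{ij})\,P_0\otimes P_0,\\
\zeta_{ij}(dx,dy)=\frac{\ell_i(x)\ell_j(y)}{Z_i^jZ_j^i}\,\Sigma^{ij}(dx,dy),\qquad
\eta_{ij}(dx)=\frac1{Z_j^i}\int_{y\in\Theta}\ell_j(y)\,\Sigma^{ij}(dx,dy).
\end{gather*}
The second lemma splits the conditional law of a pair into a product part and a remainder.

\begin{lemma}\label{lem:pair}
For $i\neq j$, the following hold.
\begin{enumerate}
\item[(a)] $\omega_{ij}=\omega_{ji}$ almost surely, and there is a measure $\lambda_{ij}$ such that
\[
\omega_{ij}\mu=\lambda_{ij}(dz_{-ij})\,M_i^j(dz_i)\,M_j^i(dz_j),\qquad(1-\omega_{ij})\mu\ge\lambda_{ij}(dz_{-ij})\,\zeta_{ij}(dz_i,dz_j).
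\]
\item[(b)] $\sum_{j:j\ne i}\kappa_{ij}\le2\beta^i$, and hence $\sum_{j:j\ne i}(1-\omega_{ij})\le2$.
\item[(c)] $\zeta_{ij}\le s\,M_i^j\otimes M_j^i$ and $\eta_{ij}\le s\beta^i$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Generate $z_j$ and then $z_i$ last in the urn. Given $z_{-ij}$, the pair $(z_i,z_j)=(x,y)$ has law proportional to $\ell_i(x)\ell_j(y)\beta^{ij}(dy)(\beta^{ij}+\kappa_{ij})(dx)$. Multiplication by $\omega_{ij}$ retains the term with $\beta^{ij}(dx)$, which is symmetric in $i$ and $j$. In the other term,
\[
\beta^{ij}(dy)\kappa_{ij}(dx)=\Sigma^{ij}(dx,dy)+(1-\sigma)(\alpha+\sigma H^{ij})P_0(dy)\delta_y(dx).
\]

(b) The sum gives mass $m\le2(m-\sigma)$ to a cluster of $z_{-i}$ of size $m\ge2$, and mass $1-\sigma$ to a cluster of size one. Its diffuse part is at most $\sigma H^iP_0$. Also $1-\omega_{ij}=(d\kappa_{ij}/d\beta^i)(z_i)$.

(c) We have $n_h^{ij}-\sigma\ge1/s$, and $\sigma\le\alpha+\sigma H^{ij}$ because $n\ge3$. Thus $\Sigma^{ij}\le s\,\beta^{ij}\otimes\beta^{ij}$, which gives both claims.
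\end{proof}

We now define the \emph{congestion} $\cC$ and the \emph{second-order energy} $\cD$ by
\[
\cC=\sum_{i\ne k}\E\,\Gamma_i[\eta_{ik}],\qquad\cD=\sum_{i\ne j}\E[\omega_{ij}D_{ij}^2],\qquad D_{ij}=(I-M_i^j)(I-M_j^i)v .
\]
Both are finite, and Lemma~\ref{lem:pair}(c) gives $\cC\le2sn\cE$. The next two lemmas bound each quantity in terms of the other, which removes this factor $n$.

\begin{lemma}\label{lem:bochner}
$\cD\le\|L_0v\|^2+5\cE+2\sqrt{\cE(8\cE+2s\cC)}$.
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:pair}(a), $M_i^j$ and $M_j^i$ are commuting orthogonal projections in $L^2(\omega_{ij}\mu)$. Setting $r_{ij}=M_i^jv-M_iv$, we obtain $\E[\omega_{ij}D_{ij}^2]=\E[\omega_{ij}(\Delta_i-r_{ij})(\Delta_j-r_{ji})]$. Summing,
\begin{equation}\label{eq:three}
\cD=\sum_{i\ne j}\E[\omega_{ij}\Delta_i\Delta_j]+\sum_{i\ne j}\E[\omega_{ij}r_{ij}r_{ji}]-2\sum_j\E\Big[\Delta_j\sum_{i:i\ne j}\omega_{ij}r_{ij}\Big].
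\end{equation}

\emph{First term.} We have $\sum_{i\ne j}\E[\Delta_i\Delta_j]=\|L_0v\|^2-\cE$. By the symmetry of $\omega$ and Lemma~\ref{lem:pair}(b), $\sum_{i\ne j}\E[(1-\omega_{ij})|\Delta_i\Delta_j|]\le2\cE$. The first term is therefore at most $\|L_0v\|^2+\cE$.

\emph{Second term.} Define
\[
r_{ij}[\kappa]=\frac1{Z_i}\int\big(M_i^jv-v(z^{i,x})\big)\ell_i(x)\kappa(dx),\qquad U_{ij}[\kappa]=\frac1{Z_i}\int\big(M_i^jv-v(z^{i,x})\big)^2\ell_i(x)\kappa(dx).
\]
Since $\beta^i=\beta^{ij}+\kappa_{ij}$ and $r_{ij}[\beta^{ij}]=0$, we have $r_{ij}=r_{ij}[\kappa_{ij}]$. Under $\omega_{ij}\mu$, the conditional mean of $v$ given $z_{-i}$ is $M_i^jv$. Jensen's inequality thus gives
\begin{equation}\label{eq:jensen}
\E\big[\omega_{ij}U_{ij}[\kappa]\big]\le\E\,\Gamma_i[\kappa]\qquad\text{whenever $\kappa$ depends only on $z_{-i}$.}
\end{equation}
As $\kappa_{ij}(\ell_i)\le Z_i$, we have $r_{ij}^2\le U_{ij}[\kappa_{ij}]$. By symmetry and Lemma~\ref{lem:pair}(b), the second term is at most
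\begin{equation}\label{eq:four}
\sum_{i\ne j}\E\big[\omega_{ij}U_{ij}[\kappa_{ij}]\big]\le2\sum_i\E\Gamma_i=4\cE .
\end{equation}

\emph{Third term.} By Cauchy--Schwarz it is at most $2\sqrt{\cE J}$, where $J=\sum_j\E(\sum_{i:i\ne j}\omega_{ij}r_{ij})^2$. Let $\kappa_{ij}^1$ and $\kappa_{ij}^2$ be the atomic and diffuse parts of $\kappa_{ij}$. Cauchy--Schwarz in $(i,x)$ gives
\[
J\le2\sum_{e=1,2}\sum_j\ \sum_{i:i\ne j}\ \sum_{k:k\ne j}\E\Big[\frac{\kappa_{kj}^e(\ell_k)}{Z_k}\,\omega_{ij}U_{ij}[\kappa_{ij}^e]\Big].
\]
The ratio is at most one, so by \eqref{eq:four} the terms with $k=i$ contribute at most $8\cE$. For fixed $i\ne k$ and $j\notin\{i,k\}$, put
\[
\nu_j^1=\delta_{z_j},\qquad\nu_j^2=\sigma\,\one(j\text{ is alone in }z_{-ik})\,P_0 .
\]
Then $\kappa_{ij}^e\le\nu_j^e$, $\kappa_{kj}^e\le\nu_j^e$ and $Z_k\ge Z_k^i$, and both $\nu_j^e$ and $Z_k^i$ depend only on $z_{-ik}$. By \eqref{eq:jensen}, the corresponding expectation is at most $\E\,\Gamma_i[\nu_j^e(\ell_k)\,\nu_j^e/Z_k^i]$. Moreover $\sum_{j,e}\nu_j^e\otimes\nu_j^e\le s\Sigma^{ik}$, because $m\le s(m-\sigma)$ for $m\ge1$ and $\sigma^2H^{ik}\le\sigma(\alpha+\sigma H^{ik})$. The sum over $j$ and $e$ is therefore at most $s\,\E\Gamma_i[\eta_{ik}]$. Hence $J\le8\cE+2s\cC$, and the lemma follows from \eqref{eq:three}.
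\end{proof}

\begin{lemma}\label{lem:hardy}
$\cC\le12s\cD+22s\cE$.
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:pair}(b) and (c), $\sum_{i\ne k}\E[(1-\omega_{ik})\Gamma_i[\eta_{ik}]]\le4s\cE$. For the remaining part, fix $i\ne k$ and display only the arguments $(z_i,z_k)$. Lemma~\ref{lem:pair}(a) and $Z_i\ge Z_i^k$ give
\[
\E\big[\omega_{ik}\Gamma_i[\eta_{ik}]\big]\le\int\big(v(x',y)-v(x,y)\big)^2\,\lambda_{ik}(dz_{-ik})\,M_i^k(dx)\,M_k^i(dy)\,\zeta_{ik}(dx',dy').
\]
Write
\[
v(x',y)-v(x,y)=\big[v(x',y)-v(x,y)-v(x',y')+v(x,y')\big]+\Delta_i(x',y')-\Delta_i(x,y').
\]
We bound the integral of the square of each of these three terms, summed over $i\ne k$.

The bracket is unchanged when $v$ is replaced by $D_{ik}$. By Lemma~\ref{lem:pair}(c), we may replace $\zeta_{ik}$ by $s\,M_i^k\otimes M_k^i$. The four resulting copies of $D_{ik}$ are then orthogonal, since $D_{ik}$ is centred in each argument. The bracket thus contributes at most $4s\cD$.

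By Lemma~\ref{lem:pair}(a) and (b), the second term contributes at most $\sum_{i\ne k}\E[(1-\omega_{ik})\Delta_i^2]\le2\cE$.

The third term contributes $\sum_{i\ne k}\E[\omega_{ik}t_{ik}\Delta_i^2]$, where $t_{ik}$ is the density of the second marginal of $\zeta_{ik}$ with respect to $M_k^i$, evaluated at $z_k$. Explicitly,
\[
t_{ik}=\begin{cases}\sigma P_0(\ell_i)/Z_i^k&\text{if $k$ is alone in $z_{-i}$},\\ \ell_i(z_k)/Z_i^k&\text{otherwise.}\end{cases}
\]
Fix $i$. In the first case $H^{ik}=H^i-1\ge1$ and $Z_i^k\ge(\alpha+\sigma H^{ik})P_0(\ell_i)$, so $t_{ik}\le1/(H^i-1)$. There are at most $H^i$ such indices $k$, and their total is at most $2$. In the second case $Z_i\ge(2-\sigma)\ell_i(z_k)$, so $Z_i^k=Z_i-\ell_i(z_k)\ge\frac{1-\sigma}{2-\sigma}Z_i$. The sum of $\ell_i(z_k)$ over these $k$ is at most $\frac2{2-\sigma}Z_i$, so their total is at most $2s$. The third term thus contributes at most $(2+2s)\cE$.

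Altogether, $\cC\le4s\cE+3\big(4s\cD+(4+2s)\cE\big)\le12s\cD+22s\cE$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Insert Lemma~\ref{lem:bochner} into Lemma~\ref{lem:hardy}, and use $2\sqrt{\cE t}\le48s^2\cE+t/(48s^2)$ with $t=8\cE+2s\cC$. This gives $\cC\le12s\|L_0v\|^2+660s^3\cE+\cC/2$. As $\cC$ is finite,
\begin{equation}\label{eq:key}
\cC\le24s\|L_0v\|^2+1320s^3\cE .
\end{equation}

\emph{Construction of $X$.} Let $o_i(y)=1-2^{-m}$ if $y$ is the atom of a cluster of $z_{-i}$ of size $m$, and let $o_i(y)=1$ if $y$ does not occur in $z_{-i}$. Set $q_i(x,y)=(\alpha+\sigma H^i)/w_0$ if neither $x$ nor $y$ occurs in $z_{-i}$, and $q_i(x,y)=1/(o_i(x)o_i(y))$ otherwise. Define
\[
X=\sum_iX_i,\qquad X_i=\frac{2\,\one(i\in F)}{Z_i}\int q_i(z_i,y)\big(v(z)-v(z^{i,y})\big)\ell_i(y)\gamma(dy).
\]
Both $Z_i$ and the symmetric function $q_i$ depend only on $(W,z_{-i})$. Given these variables, a free $z_i$ has law proportional to $\ell_i\gamma$. Hence $\E[X_i\mid W,z_{-i}]$ is the integral of an antisymmetric function against a symmetric product measure, and $\E[X\mid W]=0$. Absolute integrability follows from the representation below, applied to absolute values.

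\emph{Conditional mean given $z$.} Fix $z$. Let $c_i$ be the cluster of $i$, and for $b\in[H]$ set
\[
A_i=\frac{2\,\one(i\in F)}{o_i(z_i)},\qquad B_b=\frac{\one(b\text{ open})\,w_b}{(1-2^{-n_b})(n_b-\sigma)},\qquad B_0=\frac{w_0}{\alpha+\sigma H}.
\]
All these variables have mean one. The anchor indicators and weight of each cluster form a group, $w_0$ forms group $0$, and the groups are independent. The variable $A_i$ depends only on group $c_i$, and $B_b$ only on group $b$. Put
\[
d_{ib}=-\frac{(n_b-\sigma)\ell_i(\phi_b)}{Z_i}\nabla_i^{\phi_b},\qquad d_{i0}=-\one(n_{c_i}\ge2)\,\frac{\alpha+\sigma H}{Z_i}\int\nabla_i^y\,\ell_i(y)P_0(dy),
\]
and note that $d_{ic_i}=0$. Separating the atoms of $\gamma$ from its diffuse part gives
\[
X_i=A_i\Big(\Delta_i+\sum_{b=0}^Hd_{ib}(B_b-1)\Big).
\]
For a singleton $i$, the choice of $q_i$ makes the diffuse part of $\Delta_i$ appear with multiplier $A_i$ alone. Writing $\bar A_i=A_i-1$ and $\bar B_b=B_b-1$, we obtain
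\begin{equation}\label{eq:T}
X-L_0v=\underbrace{\sum_i\bar A_i\Delta_i}_{T_1}+\underbrace{\sum_b\bar B_b\sum_id_{ib}}_{T_2}+\underbrace{\sum_{i,b}\bar A_i\bar B_bd_{ib}}_{T_3}.
\end{equation}
Each term is centred given $z$, so $\E[X\mid z]=L_0v$.

\emph{Second moment.} For a singleton, $\Var(A_i\mid z)=1$. For distinct members $i,k$ of a cluster of size $m\ge2$, with $p=2^{1-m}$,
\[
\E[A_i^2\mid z]=\frac2{1-p}\le4,\qquad\E[A_iA_k\mid z]=\frac{1-2p}{(1-p)^2}\in[0,1].
\]
Within a cluster, the covariance matrix is therefore at most $4$ times the identity plus a nonpositive multiple of the all-ones matrix. Different clusters are independent, so
\begin{equation}\label{eq:A}
\Var\Big(\sum_ix_iA_i\,\Big|\,z\Big)\le4\sum_ix_i^2\qquad\text{for all real }x_i .
\end{equation}
Let $\epsilon_b=1/(n_b-\sigma)$ and $\epsilon_0=\sigma/(\alpha+\sigma H)$, all of which are at most $s$. Then $\Var(B_0\mid z)=\epsilon_0$ and
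\[
\Var(B_b\mid z)=\frac1{2^{n_b}-1}+\frac{\epsilon_b}{1-2^{-n_b}}\le3\epsilon_b .
\]
Also, $\sum_bd_{ib}^2\le\Gamma_i$ by Cauchy--Schwarz.

By \eqref{eq:A}, $\E T_1^2\le4\cE$.

Next, $T_3=\sum_{a\ne b}T_{ab}$ with $T_{ab}=\bar B_b\sum_{i:c_i=a}\bar A_id_{ib}$. Given $z$, the variables $T_{ab}$ and $T_{a'b'}$ are orthogonal unless $\{a,b\}=\{a',b'\}$. Hence $\E T_3^2\le2\cdot3s\cdot4\,\E\sum_{i,b}d_{ib}^2\le48s\cE$.

Finally, $\E[T_2^2\mid z]\le3\sum_{i,k}\sum_b\epsilon_b|d_{ib}d_{kb}|$. For $k=i$ the inner sum is at most $s\Gamma_i$. Let $k\ne i$. A cluster $b$ contributes only if it contains neither $i$ nor $k$, and it is then a cluster of $z_{-ik}$ of the same size. The index $b=0$ contributes only if neither is a singleton, and then $H\le H^{ik}+1\le2H^{ik}$. Therefore
\[
\sum_b\epsilon_b|d_{ib}d_{kb}|\le\frac2{Z_iZ_k}\iint|\nabla_i^x|\,|\nabla_k^y|\,\ell_i(x)\ell_k(y)\,\Sigma^{ik}(dx,dy)\le\Gamma_i[\eta_{ik}]+\Gamma_k[\eta_{ki}],
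\]
and $\E T_2^2\le6s\cE+6\cC$.

Combining these bounds with \eqref{eq:T} and \eqref{eq:key},
\[
\E X^2\le\|L_0v\|^2+174s\cE+18\cC\le433s\|L_0v\|^2+24000s^3\cE .
\]
Lemma~\ref{lem:flow} gives $\tanc(g)\le866s+24000s^3\tmar(g)$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:lower}}

In both cases $K=K_m\cdots K_1$, where the $K_r$ are self-adjoint, $0\le K_r\le I$ and $\sum_r(I-K_r)\le L$. This is clear for a deterministic scan. For a conditional sampler take $K_1f=\E[\E[f\mid W]\mid z]$ and $K_2=R$. The inequality of \citet{efron}, applied given $W$, yields
\[
\ip f{(I-K_1)f}=\E\Var(f\mid W)\le\sum_i\E\Var(f\mid W,z_{-i})\le\ip f{L_0f}.
\]

For any $h$, put $h_0=h$ and $h_r=K_rh_{r-1}$. Since $K_r^2\le K_r$,
\begin{equation}\label{eq:tele}
\sum_r\ip{h_{r-1}}{(I-K_r)h_{r-1}}\le\|h\|^2-\|Kh\|^2 .
\end{equation}
We may assume that $\sum_{t\ge0}K^tg$ converges. For a conditional sampler, $K$ is positive semidefinite on the finite-dimensional space of functions of $\rho$, so the series converges unless $\tau_K(g)=\infty$. For a scan the $K_r$ are projections, and \eqref{eq:tele} gives $\|h-K_rh\|^2\le\|h-h_r\|^2\le m(\|h\|^2-\|Kh\|^2)$. Summing over $r$ and using the spectral gap of $L$ shows that $\|K\|<1$ on centred functions.

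Let $h$ be the sum of the series. Then $Kh=h-g$, so $\|h\|^2-\|Kh\|^2=\tau_K(g)\|g\|^2$. Also $g=\sum_r(I-K_r)h_{r-1}$. Cauchy--Schwarz and \eqref{eq:tele} give $\ip gv^2\le\tau_K(g)\|g\|^2\ip v{Lv}$ for every $v$. Taking $v=L^{-1}g$ concludes the proof. \qed

\subsection{Proof of Theorem~\ref{thm:slice}}

Put $\Lambda=\max(1,1/\alpha)$ and $V_i=\sum_{j\ne i}\ell_i(z_j)$. Call a value \emph{old} if it occurs in $z_{-i}$ and \emph{new} otherwise. Only values with $\ell_i>0$ matter below. Away from $y=z_i$, the move $M_i'$ has law $q_i(z_i,y)\ell_i(y)\beta^i(dy)$, where $q_i$ now denotes the symmetric function
\[
q_i(x,y)=\begin{cases}\int(V_i+\alpha\ell_i(\theta))^{-1}P_0(d\theta)&\text{if both are old},\\ (V_i+\alpha\ell_i(\theta))^{-1}&\text{if exactly one, $\theta$, is new},\\ 0&\text{if both are new}.\end{cases}
\]
In every case $q_i(x,y)\ell_i(y)\le\Lambda$. Fix $v\in L^2(\mu)$, and let
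\[
\xi_i(y)=q_i(z_i,y)\ell_i(y)\big(v(z)-v(z^{i,y})\big),\qquad\Gamma_i'=\int\big(v(z)-v(z^{i,y})\big)^2M_i'(dy).
\]
Since $\xi_i(z_i)=0$ and $\beta=\beta^i+\delta_{z_i}$,
\[
\beta(\xi_i)=v-M_i'v,\qquad\beta(|\xi_i|)^2\le\Gamma_i',\qquad\beta(\xi_i^2)\le\Lambda\Gamma_i',\qquad\sum_i\E\Gamma_i'=2\ip v{L_0'v}.
\]
With $y$ ranging over the atoms of $\gamma$, define
\[
X=\sum_iX_i,\qquad X_i=\sum_y\xi_i(y)\,(w_{z_i}\vee w_y)\,\one(u_i<w_{z_i}\wedge w_y).
\]
Given $(W,z_{-i})$, the probability of $z_i=x$ is proportional to $\ell_i(x)\one(u_i<w_x)$. Antisymmetry then gives $\E[X\mid W]=0$, and the bounds below justify the absolute convergence. Integrating $u_i$ gives $\E[X_i\mid z,\gamma]=\gamma(\xi_i)$. Given $z$, an integral $\gamma(\xi)$ has mean $\beta(\xi)$ and variance $\beta(\xi^2)$. Hence $\E[X\mid z]=L_0'v$ and
\[
\Var\big(\E[X\mid z,\gamma]\,\big|\,z\big)=\beta\Big(\big(\textstyle\sum_i\xi_i\big)^2\Big)\le n\Lambda\sum_i\Gamma_i'.
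\]

The $X_i$ are independent given $(z,\gamma)$. For $w_y\le w_{y'}$, the coefficient of $\xi_i(y)\xi_i(y')$ in $\E[X_i^2\mid z,\gamma]$ is $w_y(w_{z_i}\vee w_{y'})\le w_yw_{y'}+w_{z_i}\sqrt{w_yw_{y'}}$. Thus
\[
\E[X_i^2\mid z,\gamma]\le\gamma(|\xi_i|)^2+w_{z_i}Q_i^2,\qquad Q_i=\sum_y|\xi_i(y)|\sqrt{w_y}.
\]
Given $z$, the weight $w_{z_i}$ has mean at most $n$ and is independent of $Q_i$. Apply Campbell's formula to the unoccupied atoms, with $\int_0^\infty w^{-1/2}e^{-w}dw=\sqrt\pi$, and use $\E\sqrt{w_h}\le n_h$ and $\Var\sqrt{w_h}\le n_h$ for the occupied ones. This shows that $Q_i$ has mean at most $\sqrt\pi\,\beta(|\xi_i|)$ and variance at most $\beta(\xi_i^2)$. Since $n\ge3$,
\[
\Var(X\mid z)\le\big(n\Lambda+1+\Lambda+n(\pi+\Lambda)\big)\sum_i\Gamma_i'\le6n\Lambda\sum_i\Gamma_i' .
\]
Lemma~\ref{lem:flow} now applies with $a=1$ and $b=12n\Lambda$. \qed

\subsection{Proof of Proposition~\ref{prop:tight}}

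Let $P_0$ be uniform on $[0,1]$, and put $\Theta_1=[0,1/n)$, $\Theta_2=[1/n,2/n)$ and $r=n^2-n+1$. Observations take values in $\{1,2,3\}$. The kernel gives them probabilities $(1-1/r,1/r,0)$ on $\Theta_1$, $(0,1,0)$ on $\Theta_2$, and $(0,0,1)$ elsewhere. The data are $(1,\dots,1,2)$, so that
\[
\ell_i=\one_{\Theta_1}\quad(i<n),\qquad\ell_n=\one_{\Theta_1}+r\one_{\Theta_2}.
\]
Then $Z_n=n-1+1/n+r/n=2r/n$ is constant. Hence $z_{-n}$ follows a DP urn on $\Theta_1$ with concentration $1/n$, and $\PP(z_n\in\Theta_2\mid z_{-n})=1/2$. In particular $\E H^n=\sum_{k=0}^{n-2}(1+nk)^{-1}\le2$, so $\E H\le3$.

\emph{The slice sampler.} Let $f$ be the indicator that $n$ is a singleton. A singleton in $\Theta_1$ has probability $1/(2r)$, so $\E f=\frac12+\frac1{2r}$ and $\Var f\ge1/5$. Let $z'$ be the state after one stationary iteration, with indicator $f'$. Given $z_{-n}$, observation $n$ joins a given cluster of size $m$ with probability $m/Z_n$. As in \eqref{eq:visible}, it then has $u_n<\gamma(\Theta_2)$ with probability at most $1/(nm)$. Therefore
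\[
\ip f{(I-P)f}=\PP(f=0,f'=1)\le\PP(f=0,z_n'\in\Theta_2)+\frac1{2r}\le\frac{\E H^n}{nZ_n}+\frac1{2r}\le\frac3{2r}.
\]
Thus $\mathrm{gap}(P)\le15/(2r)$, and $\sup_g\tsl(g)\ge4r/15-1\ge n^2/10$ for $n\ge4$.

\emph{The marginal samplers.} We use a standard consequence of the spectral theorem. If a reversible chain is within $O(\varrho^t)$ of stationarity in total variation at time $t$, uniformly in the starting point, then its time-one operator has norm at most $\varrho$ on centred functions. Write $\cE_i'=\ip v{(I-M_i')v}$.

Given $z_{-n}$, the move $M_n'$ dominates $(n-1)/n^2\ge1/(2n)$ times the empirical law of $z_{-n}$, whatever the value of $z_n$. This minorization gives
\begin{equation}\label{eq:doeblin}
\|v-M_nv\|^2\le2n\,\cE_n'.
\end{equation}
Let $\mu_2=\mu(\cdot\mid z_n\in\Theta_2)\le2\mu$. On this event, $M_i'$ dominates half the empirical law of $z_{-in}$ for each $i<n$. Hence $\int(v-M_iv)^2d\mu_2\le4\cE_i'$.

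Consider the $\mu_2$-reversible process that performs, each at unit rate, $M_1,\dots,M_{n-1}$ and the atom update of $\mu_2$. The move $M_i$ copies each other index below $n$ with probability $1/(n-2+1/n)$, and otherwise draws a new value. Couple two copies by making the same choices. Let $N_t$ count the pairs in $[n-1]$ that are tied in exactly one copy. Then
\[
\frac d{dt}\E N_t=-2\Big(1-\frac{n-3}{n-2+1/n}\Big)\E N_t\le-\frac2n\E N_t .
\]
Once the partitions agree, the copies coalesce at the next atom update. They thus differ at time $t$ with probability at most $n^2e^{-t/n}+e^{-t/2}$, and the spectral gap of this process is at least $1/n$. It follows that
\[
\Var_{\mu_2}(v)\le n\Big(4\sum_{i<n}\cE_i'+2\|v-Rv\|^2\Big).
\]
Let $\bar v=\E[v\mid z_{-n},z_n\in\Theta_2]$. Since $\PP(z_n\in\Theta_2\mid z_{-n})=1/2$, we have $\|v-\bar v\|^2\le2\|v-M_nv\|^2$ and $\Var_\mu(\bar v)\le\Var_{\mu_2}(v)$. Together with \eqref{eq:doeblin},
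\[
\Var_\mu(v)\le2\|v-\bar v\|^2+2\Var_\mu(\bar v)\le8n\ip v{L'v}.
\]
Hence $\taux\le16n$. Finally, $M_i'$ is a Gibbs update on a space extended by the auxiliary atom, so it is positive semidefinite. It also fixes functions of $z_{-i}$. Thus $M_i'\ge M_i$, which gives $L'\le L$ and $\tmar\le\taux$. \qed

\subsection{Proof of Proposition~\ref{prop:normal}}

Below, $c$ and $c'$ are positive absolute constants that may change from line to line. Let $\mu^\circ$ be the posterior of $z_{-n}$ given only the $N=n-1$ zeros, with expectation $\E^\circ$. Under $\mu^\circ$, a cluster of size $k$ has atom $\mathcal N(0,1/(k+1))$. The probability of $j$ clusters is proportional to $a^{*j}(N)/j!$, where $a(k)=1/(k\sqrt{k+1})$ and $*$ denotes convolution. One of $j$ parts summing to $N$ is at least $N/j$, so $a^{*j}(N)\le\sqrt2\,j^{5/2}\|a\|_1^{j-1}a(N)$. Therefore
\[
\mu^\circ(H^n=1)\ge c,\qquad\E^\circ H^n\le c'.
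\]

Take $\ell_n(x)=\exp(Y_nx-x^2/2)$ and $m=\lceil\log n\rceil$. The mean of $\ell_n$ under $\mathcal N(0,1/(k+1))$ is $\sqrt{(k+1)/(k+2)}\,n^{2/(k+2)}$. It equals $n/\sqrt2$ for $k=0$, and it is at most $n^{2/3}$ for $k\ge1$ and at most $e^2$ for $k\ge m$. Hence
\[
Z_n\ge n/\sqrt2,\qquad\E^\circ Z_n\le n+e^2n+mn^{2/3}\,\E^\circ H^n\le c'n .
\]
Since $\mu(dz)=\mu^\circ(dz_{-n})\,\ell_n(z_n)\beta^n(dz_n)/\E^\circ Z_n$, the law of $z_{-n}$ under $\mu$ dominates $c\mu^\circ$.

Let $f$ be the indicator that the cluster of $n$ has size at most $m$. Put $\tilde g=f-M_nf$ and $g=R\tilde g$. With probability at least $c$, the zeros form one cluster whose atom satisfies $|\phi|\le n^{-1/2}$. On this event $\ell_n(\phi)\to1$ uniformly, so $M_nf\to1/(1+\sqrt2)$. Thus, for large $n$,
\[
\ip gf=\|\tilde g\|^2\ge c,\qquad\text{and consequently}\quad c\le\|g\|\le\|\tilde g\|\le1 .
\]
For every $v$,
\[
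\ip gv=\ip{\tilde g}{v-M_nv}-\ip{\tilde g}{v-Rv}\le\big(2\ip v{Lv}\big)^{1/2}.
\]
Hence $\ip g{L^{-1}g}\le2$ and $\tmar(g)\le c'$. Theorem~\ref{thm:main} gives $\tanc(g)\le c'$.

For the slice sampler, $\one(u_n<4m)$ is a function of $W$. By \eqref{eq:dirform},
\[
\ip f{(I-P)f}\le\PP(f=1,\,u_n\ge4m)+\PP(f=0,\,u_n<4m).
\]
The first probability is at most $\PP(\Ga(m)\ge4m)\le2^me^{-2m}\le1/n$. If $n$ shares its cluster with $k$ zeros, then $u_n<4m$ has probability at most $4m/k$. With $h$ ranging over the clusters of $z_{-n}$, the second probability is therefore at most
\[
\frac{4m}{\E^\circ Z_n}\,\E^\circ\sum_{h:\,n_h\ge m}\ell_n(\phi_h)\le\frac{c'\log n}n .
\]
Finally, $\ip g{(I-P)^{-1}g}\ge\ip gf^2/\ip f{(I-P)f}\ge c\,n/\log n$, which gives the bound on $\tsl(g)$. \qed

\end{document}
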